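# Linear Bandits with Memory Are Intractable in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with memory, the last $m$ actions distort the preference vector through a matrix raised to a power $\gamma$. Regret $\tilde{\mathcal O}(\sqrt T)$ against the best action sequence is known to be achievable, but only by algorithms that solve an expensive planning problem. We show that this cost cannot be avoided, even in dimension two, with known parameters and without noise. For every rational $\gamma\notin\{0,1\}$, planning in the plane is PSPACE-complete. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret $\mathrm{poly}(K,m)\,T^{1-\epsilon}$ with $K$ actions. Under the randomized exponential time hypothesis, the $K^{\mathcal O(m)}$ running time of dynamic programming is optimal, and efficient learning has a sharp threshold. With polylogarithmically many actions, the best normalized regret attainable in polynomial time jumps from $\tilde{\mathcal O}(\sqrt T)$ to $T/(\log T)^{\Theta(1)}$ once $m$ grows faster than $\log T/\log\log T$. The regret lower bounds extend to convex polygons when $\gamma<1$, and to $\gamma=1$ when the dimension may grow.

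## 1 Introduction

A recommender that keeps serving a user's favorite genre wears out the user's interest in that genre and in related ones. Clerici, Laforgue and Cesa-Bianchi [7] modeled such cross-arm effects by *linear bandits with memory* (LBM), where the expected reward of the action $a_t\in\mathbb R^d$ is

$$
r_t=\Big\langle a_t,\Big(I_d+\sum_{s=1}^m a_{t-s}a_{t-s}^\top\Big)^{\gamma}\theta^*\Big\rangle. \tag{1}
$$

Negative exponents describe rotting rewards, and positive ones describe rising rewards. They proved a regret bound of order $T^{3/4}$ against the best sequence of actions.

The statistical side of this model is now well understood. Ann et al. [2] improved the rate to $\sqrt T$, and Liu and Jia [15] showed that memory costs only an additive term. The computational side has remained open. The algorithms of [2, 7] maximize a nonconcave function of a block of actions, and that of [15] solves a Bellman equation over all windows. In practice the maximization is done by gradient ascent, and Clerici et al. asked whether the optimization error could be included in the regret analysis. Low dimension seems the most promising case, since the memory matrix then has only a few entries.

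In this work, we show that no efficient optimizer can preserve a polynomial regret rate, already for $d=2$. Our results follow from one simulation theorem: planar LBMs can encode any constraint problem on a two-dimensional lattice of width proportional to $m$.

The proof has three steps. When all actions are close to a well-chosen point, the average reward is essentially a quadratic function of one scalar per round. The optimizers of that function are sinusoids, so a near-optimal sequence carries a clock, although the action set never changes. Finally, the clock lets us wrap time into rows, and the two ends of the memory window pass information within and between these rows.

**Contributions.**

- We prove that planar LBMs simulate lattice constraint problems (Theorem 1), and deduce that planning is PSPACE-complete (Theorem 2).
- We rule out polynomial regret rates in polynomial time, and even in time $K^{o(m)}\mathrm{poly}(T)$ (Theorem 3).
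- We locate the memory size at which efficient learning breaks down, and determine the rate beyond it up to the power of the logarithm (Theorem 4).

**Related works.** Hardness of planning is known for blocking bandits [3], delay-dependent payoffs [5], and last-switch-dependent bandits [14]. These results come from periodic scheduling, where the pinwheel problem was recently proved NP-hard [12] and PSPACE-complete [9]. In those models each arm has its own state and its own deadline or payoff function. Here all actions share one $2\times2$ matrix, one window, and one fixed response function. We know of no earlier hardness result for (1).

Several of our ideas have precedents. Clocks, penalties at separated scales, and mediator variables are familiar from the complexity of spin systems [8, 10, 11]. The lattice encoding of cliques is Marx's grid tiling [17], and PSPACE-hardness of periodic problems goes back to Orlin [18]. The reduction from planning to learning is standard, see e.g. [13]. What is new is the realization of a clock and a lattice within the reward (1).

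**Notation.** We write $[q]=\{1,\dots,q\}$ and $R=(m+1)^{\max(\gamma,0)}$. The vector $e_1$ is the first basis vector, and $\operatorname{avg}$ is the average over a period. Constants may depend on $\gamma$, which is a fixed rational number.

## 2 Model

An instance consists of a set $\mathcal A$ of $K$ rational vectors in the unit ball of $\mathbb R^d$, a rational $\theta^*$ in that ball, and a memory size $m\ge1$ written in unary. In round $t$ the learner picks $a_t\in\mathcal A$ and observes (1) plus independent $1$-sub-Gaussian noise, with $a_s=0$ for $s\le0$. Note that $|r_t|\le R$. The regret is $\mathrm{OPT}-\mathbb E\sum_{t\le T}r_t$, where $\mathrm{OPT}$ is the maximum of $\sum_{t\le T}r_t$ over all action sequences.

The *gain* of a periodic bi-infinite sequence is $\operatorname{avg}r_t$, and $g$ denotes the largest gain. It is attained by a simple cycle in the graph of windows $\mathcal A^m$. Changing what precedes a sequence affects only its first $m$ rewards. Hence

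$$
Tg-2mR\le\mathrm{OPT}\le Tg+2mR. \tag{2}
$$

For the upper bound, repeat an optimal sequence periodically. For the lower bound, play the best $T$ consecutive rounds of an optimal cycle.

A *polynomial-time learner* is a randomized algorithm whose total time is polynomial in $T$ and the size of the instance. It reads observations through rational approximations of any requested precision. Our lower bounds hold even if it is given $\theta^*$ and the noise is zero.

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, 3-SAT on $N$ variables has no bounded-error algorithm with running time $\mathcal O(2^{\delta N})$. We use two of its known consequences. Both are proved by deterministic reductions, so they apply to randomized algorithms.

- **(E1)** $k$-Clique on $N$ vertices cannot be decided in time $\phi(k)N^{o(k)}$ for any computable $\phi$ [6].
- **(E2)** $k$-Clique on $k^2$ vertices cannot be decided in time $2^{o(k\log k)}$ [16].

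If the dimension is unrestricted, hardness is easy to obtain, because a graph can be stored in the inner products between actions. Omitted proofs are in Appendix A.

**Proposition 1.** *Let $\gamma\ne0$. Given a graph on $N$ vertices and $2\le k\le N$, one can compute in polynomial time an LBM with $K=N$, $m=k-1$, $d=\mathcal O(N^2)$, and rationals $g_0$ and $\Delta\ge N^{-\mathcal O(1)}$, such that $g\ge g_0$ if the graph has a $k$-clique and $g\le g_0-\Delta$ otherwise.*

In the plane these inner products form a matrix of rank two. The instance must therefore be encoded in the timing of the actions.

## 3 Regret Analysis

We first prove the simulation theorem, and then apply it to planning and to learning.

### 3.1 Simulation

A *strip problem* has a width $n$, an alphabet $[q]$, and an even period $p$. Its vertices are the pairs $(r,i)$ with $r\in\mathbb Z$ and $0\le i<n$. The vertex $(r+1,i)$ is joined to $(r,i)$ and, if $i<n-1$, to $(r,i+1)$. Each edge has a nonempty set of allowed label pairs, and these sets are invariant under $r\mapsto r+p$.

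The problem is *satisfiable* if some labeling that is periodic in $r$ satisfies every edge. It is *$H$-unsatisfiable* if every labeling of any $H$ consecutive rows violates an edge.

Strip problems can express unary, horizontal and vertical constraints on an ordinary square grid. Let $(r+1,i)$ store its own symbol and a copy of the symbol of $(r,i)$. The edge to $(r,i)$ checks the copy, the unary constraint at $(r,i)$, and the vertical constraint. The edge to $(r,i+1)$ uses the copy to check the horizontal constraint. This squares the alphabet size and adds one to $H$, so we describe our two examples on the square grid.

**Example 1 (Cliques).** Take a graph on $N$ vertices with at least one edge, and let $n=k$. The symbol at $(r,i)$ is a pair $(u,u')$ of vertices. We require $u=u'$ if $r\equiv i\pmod k$, and that $uu'$ be an edge otherwise. Horizontal neighbors must agree on $u$, and vertical neighbors on $u'$.

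A $k$-clique gives a periodic solution. Conversely, in a solution on $k$ consecutive rows, the column values $u'$ form a $k$-clique. The strip problem has $q=N^4$, $p=2k$ and $H=k+1$.

**Example 2 (Polynomial space).** Take a deterministic polynomial-space machine and an input. Choose a polynomial $n$ such that the machine uses at most $n$ cells and halts within $2^n-1$ steps, after which its configuration stays fixed. The symbol in column $i$ contains the contents of cells $i-1,i,i+1$ (including the head state, if present), a counter bit, an incoming carry, and a flag.

Within a row, overlapping triples agree, carries propagate from a carry of $1$ into column $0$, and all flags equal the carry out of the last column. Vertical constraints increment the counter. They perform one machine step after an unflagged row, and restore the initial configuration after a flagged row. A flagged row may not contain the rejecting state.

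If the machine accepts, there is a periodic solution. Any solution on $2^{n+1}$ consecutive rows contains two flagged rows with the true computation between them, so none exists if the machine rejects. Here $q=\mathcal O(1)$, $p=2$ and $H=2^{n+1}+1$.

**Theorem 1 (Simulation).** *Let $\gamma\notin\{0,1\}$. Given a strip problem and an integer $H$, one can compute in time $\mathrm{poly}(n,p,q,\log H)$ an LBM with*

$$
d=2,\qquad m=\Theta(n),\qquad K\le(mpq)^{\mathcal O(1)},
$$

*and rationals $g_0$ and $\Delta\ge(mpqH)^{-\mathcal O(1)}$, with the following property. If the problem is satisfiable, then $g\ge g_0$. If it is $H$-unsatisfiable, then $g\le g_0-\Delta$.*

The proof goes through a scalar problem. For a real number $c\in[8,\,0.54m]$, set

$$
b=m-c,\qquad J(j)=b-j\quad(1\le j\le m),\qquad J(j)=0\quad(j>m).
$$

A *schedule* of period $L$ assigns to each $j\in\mathbb Z_L$ a finite nonempty *menu* of items $(x,\psi)$. We call $x$ the value of the item and $\psi$ its cost. A sequence $(x_t,\psi_t)_{t\in\mathbb Z}$ is *admissible* if it is periodic and its item at time $t$ belongs to menu $t\bmod L$. Its *energy* is

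$$
\operatorname{avg}\Big[\psi_t+\sum_{j=1}^mJ(j)\,x_tx_{t-j}\Big]. \tag{3}
$$

The *ground energy* $\mathcal E$ is the infimum of (3) over admissible sequences. A single menu is a schedule of period one.

The first lemma builds the lattice, using menus that depend on time.

**Lemma 1 (Lattice).** *Let $m\ge14n$ and $D=2m+4$. For every strip problem and every $H$, there are a number $\Delta_1\ge(mqH)^{-\mathcal O(1)}$ and a schedule of period $pD$, with menus of at most $q^2$ items in $[-1,1]^2$, such that $\mathcal E\le\Delta_1$ in the satisfiable case and $\mathcal E\ge2\Delta_1$ in the $H$-unsatisfiable case.*

The next two lemmas remove the dependence on time. Write $\hat J(\omega)=\sum_{j=1}^mJ(j)\cos j\omega$.

**Lemma 2 (Tuning).** *For every nonempty open interval $I\subset(0,0.54)$ there is a nonempty open interval $U\subset(0,\infty)$ with the following property. If $m$ is large enough, $m\omega_0\in U$, and*

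$$
b=\frac{\sum_{j=1}^m j^2\sin j\omega_0}{\sum_{j=1}^m j\sin j\omega_0},
$$

*then $c/m\in I$ and*

$$
\hat J(\omega)-\hat J(\omega_0)\ge4(\cos\omega-\cos\omega_0)^2\qquad\text{for all }\omega. \tag{4}
$$

**Lemma 3 (Clock).** *Let $L\ge m$ be a sufficiently large multiple of $4$. Suppose that (4) holds with $\omega_0=2\pi k/L$ and $\gcd(k,L)=1$. Then every schedule of period $L$, with items in $[-1,1]^2$ and ground energy $\mathcal E$, can be replaced by a single menu with ground energy $L^{-40}\mathcal E$. The total number of items does not increase, and the new items satisfy $|x|\le2$ and $|\psi|=\mathcal O(m^2)$.*

The last lemma realizes a single menu as a bandit.

**Lemma 4 (Plane).** *For each $\gamma\notin\{0,1\}$ there is a nonempty open interval $I$, with closure in $(0,0.54)$, such that the following holds when $m$ is large and $c/m\in I$. For every menu with $|x|\le2$ and $|\psi|=\mathcal O(m^2)$, and every small enough $\delta>0$, there is a planar LBM with real coordinates, memory $m$ and one action per item, such that*

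$$
g=g_1-\mu\,\delta^2m^{-5/2}\,\mathcal E+\mathcal O(\delta^3).
$$

*Here $g_1$ and $\mu=\Theta(1)$ are explicit, $\mu>0$, and $\theta^*$ and all actions have norm at most $1/2$.*

*Proof of Theorem 1.* Take $I$ from Lemma 4 and $U$ from Lemma 2. Let $m=\max(14n,m_0)$ for a large constant $m_0$, and set $L_0=m^2pD$ and $L=L_0^2$.

As $k$ runs over the integers congruent to $1$ modulo $L_0$, the numbers $2\pi km/L$ are spaced at most $2\pi/m$ apart. One of them therefore lies in the middle half of $U$. This $k$ is coprime to $L$, and $4$ divides $L$. Define $b$ by Lemma 2 with $\omega_0=2\pi k/L$. Then $c\in[8,0.54m]$.

Apply Lemma 1, regard its schedule as having period $L$, and apply Lemmas 3 and 4. This gives at most $Lq^2$ actions. The bounds on $g$ in the two cases are separated by

$$
\mu\,\delta^2m^{-5/2}L^{-40}\Delta_1-\mathcal O(\delta^3).
$$

Taking $\delta$ to be a small constant times $m^{-5/2}L^{-40}\Delta_1$ makes this at least $(mpqH)^{-\mathcal O(1)}$.

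It remains to compute a rational instance. The constructions are given by explicit formulas, except for one parameter in Lemma 4, which is found by bisection. An error $\eta$ in $c/m$ changes (3) by at most $4m^2\eta$. An error $\eta$ in the coordinates changes each reward by at most $\mathrm{poly}(m)\,\eta$. Hence $\mathcal O(\log(mpqH))$ bits of precision preserve half of the gap. ∎

**Remark 1 (Convex action sets).** For $\gamma<1$, $\gamma\ne0$, Theorem 1 remains true when $\mathcal A$ is replaced by its convex hull (Appendix A.5). For these exponents the regret lower bounds below also hold for convex polygons given by $K$ points.

**Remark 2 (Signs).** After round $m$, the rewards of our planar instances are positive if $-1/2<\gamma<0$ or $\gamma>1$, and negative otherwise. The instances of Proposition 1 have positive rewards for every $\gamma<0$. Both constructions concern additive error, and neither excludes constant-factor approximations.

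### 3.2 Planning

**Theorem 2.** *Let $\gamma\notin\{0,1\}$. Given a planar LBM and rationals $g_0$ and $\Delta>0$ in binary, distinguishing $g\ge g_0$ from $g\le g_0-\Delta$ is PSPACE-complete. It remains NP-hard when $1/\Delta$ is polynomial in the size of the instance.*

*Proof.* Hardness follows from Theorem 1 with Examples 2 and 1, respectively. For membership, guess a cycle of length at most $K^m$ in the graph of windows, one action at a time. Store only the first window, the current window, a counter, and the sum of the rewards, each computed to within $\Delta/4$. Accept if the average is at least $g_0-\Delta/2$. Savitch's theorem completes the proof. ∎

### 3.3 Learning

A learner with small regret distinguishes the two cases.

**Lemma 5.** *Suppose that $g\ge g_0$ or $g\le g_0-\Delta$, and that $T\ge32mR/\Delta$. If a learner has regret at most $\Delta T/8$, then one simulated run decides which case holds, with one-sided error at most $1/2$.*

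*Proof.* The random variable $\mathrm{OPT}-\sum_tr_t$ is nonnegative, so it is at most $\Delta T/4$ with probability at least $1/2$. In the first case, (2) then gives $\sum_tr_t\ge(g_0-\frac5{16}\Delta)T$. In the second case, every run has $\sum_tr_t\le(g_0-\frac{15}{16}\Delta)T$. Matrix powers can be approximated in polynomial time, so we can supply the observations and compare the total with $(g_0-\Delta/2)T$. ∎

**Theorem 3.** *Let $\gamma\notin\{0,1\}$, $d=2$ and $\epsilon\in(0,1)$.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has regret $\mathrm{poly}(K,m)\,T^{1-\epsilon}$.*

*(b) Let $B=\phi(m)K^{o(m)}\ge1$ be a computable bound. Under rETH, no learner has both regret at most $BT^{1-\epsilon}$ and running time at most $B$ times a polynomial in $T$ and the instance size.*

*Proof.* Apply Theorem 1 to Example 1. Then $m=\mathcal O(k)$, while $K$, $R$ and $1/\Delta$ are $N^{\mathcal O(1)}$. A learner with regret $BT^{1-\epsilon}$ satisfies Lemma 5 at $T=\lceil(32mRB/\Delta)^{1/\epsilon}\rceil$. In case (a), this puts Clique in RP. In case (b), it decides Clique in time $\phi'(k)N^{o(k)}$ for a computable $\phi'$, contradicting (E1). ∎

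In particular, under the assumption of (a), no polynomial-time replacement for the maximization step of OFUL-memory [7] gives a polynomial regret rate, whatever the block length.

## 4 Algorithms

We now compare the lower bounds with two algorithms.

**Dynamic programming.** The algorithm of Liu and Jia [15, Theorem 1] has regret $\tilde{\mathcal O}(dR(m+1)+d\sqrt T)$. It solves $\tilde{\mathcal O}(d)$ deterministic Markov decision problems with $K^m$ states and discount factor $1-1/T$, and they show that near-exact solutions suffice. Its running time is therefore $K^{\mathcal O(m)}$ times a polynomial. By Theorem 3(b), this exponent is optimal up to a constant factor under rETH.

**Coarse cycles.** In fixed dimension, polynomial time still allows a slowly vanishing average regret.

**Proposition 2.** *Fix $d$ and $\gamma\neq0$. There are $c_0>0$ and a polynomial-time learner, which does not know $\theta^*$, with regret $\mathcal O(RT/(\log T)^{c_0})$ whenever $m\le T^{1/4}$.*

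These two algorithms are essentially the best possible on the two sides of a threshold.

**Theorem 4 (Threshold).** *Let $\gamma\notin\{0,1\}$. There are constants $C,c_0>0$ with the following property. Let $\bar m(T)\le T^{1/4}$ be computable in time $\mathrm{poly}(T)$, and consider planar LBMs with $K\le(\log T)^C$ and $m\le\bar m(T)$.*

*(a) If $\bar m(T)=\mathcal O(\log T/\log\log T)$, some polynomial-time learner has regret $\tilde{\mathcal O}(\sqrt T)$.*

*(b) Suppose that $\bar m(T)\log\log T/\log T\to\infty$ and that rETH holds. Then every polynomial-time learner has regret at least $RT/(\log T)^C$ on one of these instances, for infinitely many $T$. The instances can be chosen with $m=\mathcal O(\log T)$, so that regret $\tilde{\mathcal O}(\sqrt T)$ is achievable on them with unlimited computation.*

*(c) In all cases, some polynomial-time learner has regret $\mathcal O(RT/(\log T)^{c_0})$.*

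*Proof.* In case (a) we have $K^m=\mathrm{poly}(T)$, so dynamic programming is efficient. Part (c) is Proposition 2.

For (b), apply Theorem 1 to Example 1 with $N=k^2$. Then $m=\Theta(k)$, and $K,R,1/\Delta\le k^{C_1}$ for a constant $C_1$. Set $C=2C_1+1$. Let $T=2^\ell$, where $\ell$ is the least integer with $\ell\ge k$ and $\bar m(2^\ell)\ge m$. In particular $m=\mathcal O(\log T)$. For every $\eta>0$, the integer $\lceil\eta k\log k\rceil$ satisfies both conditions once $k$ is large. Hence $\ell=o(k\log k)$.

For large $k$ we have $K\le(\log T)^C$, $T\ge32mR/\Delta$ and $R/(\log T)^C\le\Delta/8$. By Lemma 5, a learner violating (b) would decide the clique problem in time $\mathrm{poly}(T)=2^{o(k\log k)}$. This contradicts (E2). ∎

Using Proposition 1 in place of Theorem 1, the same proofs give Theorems 3 and 4(b) for $\gamma=1$, in dimension $\mathcal O(K^2)$.

## 5 Conclusions and open problems

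Under standard complexity assumptions, the known regret bounds for linear bandits with memory cannot be attained efficiently, and low dimension does not help. The cases $d=1$, and $\gamma=1$ in fixed dimension, remain open. In the latter case the reward is linear in the window, so the second-order term used in Lemma 4 vanishes. It also remains to understand constant-factor approximations and special action sets such as the unit ball.

## A Technical Proofs

### A.1 Proof of Proposition 1

Introduce one coordinate for each vertex and one for each non-edge. Let $z_v$ be the $0/1$ vector marking $v$ and the non-edges that contain $v$. Then $\langle z_u,z_v\rangle$ is zero if $uv$ is an edge, and at least one otherwise, including when $u=v$.

Set $a_v=(\delta^2,\delta z_v)$ and $\theta^*=-\operatorname{sign}(\gamma)e_1$. With $S=\sum_{s=1}^m a_{t-s}a_{t-s}^\top$ and $\delta$ small, we have $(I+S)^\gamma\theta^*=\theta^*+\gamma S\theta^*+\mathcal O(\|S\|\,\|S\theta^*\|)$. Therefore

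$$
r_t=-\operatorname{sign}(\gamma)\delta^2-|\gamma|\delta^4\sum_{s=1}^m\langle z_{v_t},z_{v_{t-s}}\rangle+\mathcal O\big(\delta^6\mathrm{poly}(N)\big).
$$

Cycling through a $k$-clique makes the sum vanish. If there is no $k$-clique, any $k$ consecutive rounds contribute at least one to these sums. A small enough $\delta=1/\mathrm{poly}(N)$ gives a gap of $|\gamma|\delta^4/(2k)$. ∎

### A.2 Proof of Lemma 1

Encode the label $j\in[q]$ by the integer $j$ in even rows and by $20qj$ in odd rows. Every time not mentioned below has the menu $\{(0,0)\}$.

**Rows.** Row $r$ occupies the times $rD+\{0,\dots,6n-1\}$. The vertex $(r,i)$ has three *sites*, at offsets $6i$, $6i+1$ and $6i+5$. The sites independently choose encoded labels $\sigma_0,\sigma_1,\sigma_2$, and take the values

$$
4\sigma_0,\qquad-5\sigma_1,\qquad\sigma_2 .
$$

A site of value $x$ has cost $bx^2/2$, and the middle site has the additional cost $-20\sigma_1^2$. The label of the vertex is defined by $\sigma_1$. A row is *consistent* if $\sigma_0=\sigma_1=\sigma_2$ at all its vertices.

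Distinct rows are more than $m$ apart, so they do not interact. Within one row, let $Y_h=\sum_{s\le h}x_s$ and $Y=Y_{6n-1}$. Since $\sum_{s<t}(t-s)x_sx_t=\sum_{h=0}^{6n-2}Y_h(Y-Y_h)$, we have

$$
\sum_{s<t}J(t-s)x_sx_t+\frac b2\sum_sx_s^2
=\frac{b-6n+1}{2}\,Y^2+\frac12\sum_{h=0}^{6n-2}\big[Y_h^2+(Y_h-Y)^2\big]. \tag{5}
$$

Here $b\ge0.46m\ge6n$.

For vertex $i$, put $M_i=Y_{6i-1}+4(\sigma_0-\sigma_1)$, with $Y_{-1}=0$. Then

$$
Y_{6i}=M_i+4\sigma_1,\qquad Y_{6i+1}=\dots=Y_{6i+4}=M_i-\sigma_1,\qquad Y_{6i+5}=M_i-\sigma_1+\sigma_2 .
$$

Consequently, for any $z$,

$$
\sum_{h=6i}^{6i+4}(Y_h-z)^2=5(M_i-z)^2+20\sigma_1^2 .
$$

Use this in (5) with $z=0$ and $z=Y$. The terms in $\sigma_1^2$ cancel against the additional costs. The energy of the row is thus a sum of squares of the integers $Y$, $M_i$, $M_i-Y$, $Y_{6i+5}$ and $Y_{6i+5}-Y$, with coefficients at least $1/2$. These integers all vanish exactly when the row is consistent. A consistent row therefore has energy $0$, and any other row has energy at least $1/2$.

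**Edges.** We place a *reader* at certain times $t=rD+m+1+h$, which lie between rows $r$ and $r+1$. Its interaction with the rows is its value times the field

$$
Z=\sum_{\text{sites }s}J(|t-s|)\,x_s .
$$

The site at offset $s$ of row $r$ is within range if and only if $s>h$, and then its coefficient is $-c+s-h-1$. The site at offset $s$ of row $r+1$ is within range if and only if $s\le h-3$, and then its coefficient is $-c+h-3-s$. No other row is within range.

The weights $(4,-5,1)$ at offsets $(0,1,5)$ annihilate affine functions. So if both rows are consistent, only the two vertices cut by the boundary of the range contribute. Writing $\sigma,\sigma'$ for their encoded labels, we get $Z=u\sigma+u'\sigma'$ with the following coefficients.

| $h$ | edge | $u$ | $u'$ |
|---|---|---|---|
| $6i+3$ | $(r,i),\ (r+1,i)$ | $1-c$ | $-4c$ |
| $6i+4$ | $(r,i),\ (r+1,i)$ | $-c$ | $c+4$ |
| $6i+6$ | $(r,i+1),\ (r+1,i)$ | $4c+4$ | $c+2$ |
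| $6i+7$ | $(r,i+1),\ (r+1,i)$ | $3-c$ | $c+1$ |

Each edge receives the two readers listed for it. Their products $uu'$ have opposite signs. All coefficients have absolute value in $[c/2,5c]$. Because of the factor $20q$ in the encoding, distinct label pairs give values of $u\sigma+u'\sigma'$ that differ by at least one.

Let $\varepsilon>0$. A reader chooses an allowed pair $(\hat\sigma,\hat\sigma')$ of its edge. With $\hat Z=u\hat\sigma+u'\hat\sigma'$, it takes the value $-2\varepsilon\hat Z/|uu'|$ at cost $\varepsilon\hat Z^2/|uu'|$. For each reader we also add the costs $\varepsilon|u/u'|\sigma^2$ and $\varepsilon|u'/u|\sigma'^2$ to the middle sites of its two vertices. When $Z=u\sigma+u'\sigma'$, these costs and the reader's interaction with the rows add up to

$$
\frac{\varepsilon}{|uu'|}(Z-\hat Z)^2-2\varepsilon\operatorname{sign}(uu')\,\sigma\sigma' .
$$

The last term cancels between the two readers of an edge. Hence an edge contributes a nonnegative amount. It can contribute zero if its labels are allowed, and it contributes at least $\varepsilon/(25m^2)$ otherwise.

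**Error terms.** Two effects remain, and both are controlled by some $W=\mathrm{poly}(m,q)\ge1$. First, an inconsistent row changes the fields of the adjacent readers, which changes the energy by at most $\varepsilon W$. Second, interactions between readers contribute at most $\varepsilon^2W$ per round in absolute value.

Take $\varepsilon=1/(75m^2HDW)$. The first error is absorbed by the energy $1/2$ of the inconsistent row. A periodic valid labeling gives $\mathcal E\le\varepsilon^2W$. In the $H$-unsatisfiable case there is at least one violated edge per $HD$ rounds, so

$$
\mathcal E\ge\frac{\varepsilon}{25m^2HD}-\varepsilon^2W=2\varepsilon^2W .
$$

Finally, divide all values by a large enough $W'=\mathrm{poly}(m,q)$ and all costs by $W'^2$. The items then lie in $[-1,1]^2$, and the lemma holds with $\Delta_1=\varepsilon^2W/W'^2$. ∎

### A.3 Proof of Lemma 2

Put $\kappa=c/m$. Then $m^{-2}\hat J(u/m)=\Phi_m(u)-\kappa S_m(u)$, where

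$$
\Phi_m(u)=\frac1m\sum_{j=1}^m\Big(1-\frac jm\Big)\cos\frac{uj}m,\qquad S_m(u)=\frac1m\sum_{j=1}^m\cos\frac{uj}m .
$$

These Riemann sums converge in $C^2$ on compact sets to

$$
\Phi(u)=\frac{1-\cos u}{u^2},\qquad S(u)=\frac{\sin u}u .
$$

**The limit.** Let $G_\kappa=\Phi-\kappa S$ with $\kappa\in(0,0.54)$. This function is negative just to the right of $2\pi$ and tends to zero at infinity, so it has a negative minimum on $[0,\infty)$. The minimum is not attained at zero. Indeed, $G_\kappa(0)=1/2-\kappa$ is nonnegative if $\kappa\le1/2$, and otherwise $G_\kappa(5\pi/2)<-0.047<G_\kappa(0)$.

The derivatives $\Phi'$ and $S'$ have no common positive zero. Such a zero would satisfy $u\cos u=\sin u$ and $u\sin u=2(1-\cos u)$. These imply $(1-\cos u)^2=0$, and hence $u=0$.

The positive critical points of $G_\kappa$ are therefore the solutions of $\Phi'/S'=\kappa$. By Sard's theorem, they are all nondegenerate for almost every $\kappa$.

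The function $\kappa\mapsto\min G_\kappa$ is concave, so it is differentiable almost everywhere. At a point of differentiability, all minimizers have the same value of $S$, and hence of $\Phi$. The minimum is negative, so $S>0$ at the minimizers. The identity $S^2+u^2\Phi^2=2\Phi$ then gives $\Phi>0$ and determines $u$.

We can thus fix $\kappa_0\in I$ such that $G=G_{\kappa_0}$ has a unique minimizer $u_0>0$, with

$$
G(u_0)<0,\qquad G''(u_0)>0,\qquad S'(u_0)\ne0 .
$$

**Finite $m$.** Choose a compact interval $V$ around $u_0$ and $\zeta>0$ such that $G''\ge4\zeta$ on $V$, and $G\ge G(u_0)+4\zeta$ outside $V$. Letting $u\to\infty$ shows that $G(u_0)\le-4\zeta$.

The choice of $b$ in the lemma says that $\hat J'(\omega_0)=0$, that is, $\kappa=\Phi_m'(m\omega_0)/S_m'(m\omega_0)$. By taking a small interval $U$ around $u_0$ and $m$ large, we make $\kappa$ as close to $\kappa_0$ as we wish. In particular $\kappa\in I$.

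Let $G_m=\Phi_m-\kappa S_m$. Summation by parts gives $|G_m(u)|=\mathcal O(1/u)$ for $0<u\le\pi m$. Together with convergence on compact sets, this shows that $G_m''\ge2\zeta$ on $V$, and that $G_m\ge G_m(m\omega_0)+\zeta$ on $[0,\pi m]\setminus V$. Since $m\omega_0\in V$ is a critical point,

$$
\hat J(\omega)-\hat J(\omega_0)\ge\zeta m^2\min\{1,\ m^2(\omega-\omega_0)^2\}\qquad(0\le\omega\le\pi).
$$

This implies (4) for large $m$. ∎

### A.4 Proof of Lemma 3

Set $\varepsilon=L^{-20}$ and $J_0=-\hat J(\omega_0)$. Define the *nodes*

$$
\xi_j=\cos\Big(\omega_0j+\frac\pi{2L}\Big),\qquad j\in\mathbb Z_L .
$$

These are the $L$ distinct numbers $\cos\frac{(2i+1)\pi}{2L}$, $0\le i<L$. Any two are $\Omega(L^{-2})$ apart, and those in $[-0.95,0.95]$ are $\Omega(L^{-1})$ apart. The nodes nearest to zero are $\pm\sin\frac\pi{2L}$, followed by $\pm\sin\frac{3\pi}{2L}$.

For every $j$ and every item $(x,\psi)$ of menu $j$, the new menu has an item with

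$$
\text{value }\ \xi_j+\varepsilon x,\qquad\text{cost }\ J_0(\xi_j+\varepsilon x)^2+\varepsilon^2(\psi-J_0x^2).
$$

Since $|J_0|\le m^2$, these items obey the stated bounds.

Consider an $N$-periodic sequence of new items, described by triples $(j_t,x_t,\psi_t)$, and put $v_t=\xi_{j_t}$. Its total energy over a period is $E_0+\varepsilon E_1+\varepsilon^2E_2$, where

$$
\begin{aligned}
E_0&=\sum_t\Big[J_0v_t^2+\sum_{j=1}^mJ(j)v_tv_{t-j}\Big],\\
E_1&=\sum_tx_t\Big[2J_0v_t+\sum_{j=1}^mJ(j)(v_{t-j}+v_{t+j})\Big],\\
E_2&=\sum_t\Big[\psi_t+\sum_{j=1}^mJ(j)x_tx_{t-j}\Big].
\end{aligned}
$$

If $j_t=t$ for all $t$, then $E_0=E_1=0$. The new ground energy is therefore at most $\varepsilon^2\mathcal E$. We now prove the converse.

Call a time $t$ *bad* if $|v_{t+1}-2\cos(\omega_0)v_t+v_{t-1}|>L^{-8}$, and let $B$ be the number of bad times in a period. Parseval's identity and (4) give

$$
E_0\ge\sum_t\big(v_{t+1}-2\cos(\omega_0)v_t+v_{t-1}\big)^2\ge BL^{-16}. \tag{6}
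$$

Call a time *regular* if no bad time lies within distance $L$ of it.

**Claim.** *If $t_0$ is regular, then $j_t=j_{t_0}\pm(t-t_0)$ for all $|t-t_0|\le L$, with a fixed sign.*

*Proof of the claim.* Let $A\cos(\omega_0t+\varphi)$, with $A\ge0$, be the sinusoid that agrees with $v$ at $t_0$ and $t_0+1$. Solving the recurrence and using $|\sin i\omega_0|\le i|\sin\omega_0|$, we obtain

$$
|v_t-A\cos(\omega_0t+\varphi)|\le L^{-6}\qquad(|t-t_0|\le L).
$$

Over $L$ consecutive times, the phases run through the whole coset $\varphi+\frac{2\pi}L\mathbb Z$ modulo $2\pi$. In particular $1/L\le A\le1.1$.

We first show that $L$ consecutive times use distinct nodes. Suppose that two distinct phases $\vartheta,\vartheta'$ give the same node. Then

$$
A\,\Big|\sin\frac{\vartheta+\vartheta'}2\,\sin\frac{\vartheta-\vartheta'}2\Big|\le L^{-6}.
$$

The second sine is at least $2/L$ in absolute value, so $\varphi$ is within $\mathcal O(L^{-4})$ of a multiple of $\pi/L$. There are two cases, and both use $4\mid L$.

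- If the multiple is even, some phase is within $\mathcal O(L^{-4})$ of $\pi/2$. Then some node is $\mathcal O(L^{-4})$, which is false.
- If the multiple is odd, each of $A\cos\frac\pi L$, $A\cos\frac{3\pi}L$ and $A\sin\frac\pi L$ is within $\mathcal O(L^{-4})$ of a node. The first two differ by $\Theta(A/L^2)$. They therefore correspond to distinct nodes at distance $\mathcal O(L^{-2})$, which forces $A\ge0.9$. But then $A\sin\frac\pi L$ lies between $\sin\frac\pi{2L}$ and $\sin\frac{3\pi}{2L}$, at distance $\Omega(1/L)$ from both. This is again a contradiction.

So every node is used exactly once. The squares of the nodes sum to $L/2$, while the squares of the sinusoid sum to $A^2L/2$. Hence $A=1+\mathcal O(L^{-6})$.

Take a time $t_1$ in the interval with $\omega_0j_{t_1}\equiv\pi/2\pmod{2\pi}$. The phase at $t_1$ is $\pm(\frac\pi2+\frac\pi{2L})+\mathcal O(L^{-6})$. It follows that $v_t=\xi_{j_{t_1}\pm(t-t_1)}+\mathcal O(L^{-6})$ on the whole interval. The separation of the nodes proves the claim.

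We return to the energy. At a regular time $t$, the claim gives $v_{t-j}+v_{t+j}=2\cos(j\omega_0)v_t$ for $j\le m$, so the summand of $E_1$ vanishes. There are at most $(2L+1)B$ other times in a period, and every summand of $E_1$ or $E_2$ is $\mathcal O(L^2)$. Thus $|E_1|=\mathcal O(BL^3)$.

The energy (3) is invariant under time shifts and time reversal. If $B=0$, the sequence $(x_t,\psi_t)$ is admissible after such operations, so $E_2\ge N\mathcal E$.

If $B\ge1$, the regular times form at most $B$ runs per period, and $j_t$ moves in a single direction on each run. Reverse a run if necessary, extend it by fewer than $L$ admissible items to a length divisible by $L$, and repeat it periodically. After a shift this is an admissible sequence, and its total energy over a period differs from the run's contribution to $E_2$ by $\mathcal O(L^3)$. Summing over the runs, and using $|\mathcal E|=\mathcal O(L^2)$, gives $E_2\ge N\mathcal E-\mathcal O(BL^3)$.

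In both cases, (6) yields

$$
E_0+\varepsilon E_1+\varepsilon^2E_2\ge\varepsilon^2N\mathcal E+B\big(L^{-16}-\mathcal O(L^{-17})\big)\ge\varepsilon^2N\mathcal E .\qquad∎
$$

### A.5 Proof of Lemma 4 and Remark 1

**Construction.** Let $f(z)=(1+z)^\gamma$. We use parameters $\lambda>0$, $s\ge0$ and $\tau\in\{-1,1\}$, which will range over a compact set depending only on $\gamma$. Put

$$
F=f(\lambda),\qquad\rho=\frac{\gamma\lambda}{1+\lambda},\qquad\rho_2=\frac{\gamma(\gamma-1)\lambda^2}{(1+\lambda)^2},\qquad h=\rho F-F+1 .
$$

Define the vectors $w=(s,1)$ and $\vartheta=\tau\,(1,-s(1+2\rho))$, and set $\theta^*=\vartheta/(2\|\vartheta\|)$. The item $(x,\psi)$ becomes the action

$$
a=\sqrt{\lambda/m}\;z,\qquad z=e_1+\delta xw+\delta^2\chi e_1 ,
$$

where $\chi=\chi(x,\psi)=\mathcal O(1)$ is chosen below. For large $m$ the actions have norm at most $1/2$. The reward is

$$
r_t=\frac{\sqrt{\lambda/m}}{2\|\vartheta\|}\;z_t^\top f(\lambda M_t)\,\vartheta,\qquad M_t=\frac1m\sum_{j=1}^mz_{t-j}z_{t-j}^\top .
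$$

**Expansion.** Let a bar denote the mean over the previous $m$ rounds, and let $E=e_1w^\top+we_1^\top$. Then

$$
M_t=e_1e_1^\top+\delta\,\bar x_tE+\delta^2\big(\overline{x^2}_t\,ww^\top+2\bar\chi_t\,e_1e_1^\top\big)+\mathcal O(\delta^3).
$$

We use the divided-difference expansion of a matrix function [4, Chapter V]. For $\Lambda=\operatorname{diag}(\lambda_i)$ and symmetric $X$,

$$
f(\Lambda+X)_{ij}=f(\Lambda)_{ij}+f[\lambda_i,\lambda_j]X_{ij}+\sum_kf[\lambda_i,\lambda_k,\lambda_j]X_{ik}X_{kj}+\mathcal O(\|X\|^3).
$$

Take $\Lambda=\operatorname{diag}(\lambda,0)$, so that $f(\Lambda)=\operatorname{diag}(F,1)$. The linear term of $f(\Lambda+\lambda X)$ is

$$
\begin{pmatrix}\rho F\,X_{11}&(F-1)X_{12}\\(F-1)X_{12}&\gamma\lambda\,X_{22}\end{pmatrix}.
$$

Since $\lambda^2f''(\lambda)=\rho_2F$ and $\lambda^2f[\lambda,\lambda,0]=h$, the quadratic term for $X=E$ has first row $(2s^2\rho_2F+h,\ 2sh)$.

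Now average over a periodic sequence, noting that a barred quantity has the same average as the unbarred one. The coefficient of $\delta\operatorname{avg}x_t$ is

$$
\tau s\big[F-(1+2\rho)+2\rho F-(F-1)(1+2\rho)\big]=0 .
$$

Therefore $\operatorname{avg}z_t^\top f(\lambda M_t)\vartheta=\tau F+\delta^2\mathcal Q+\mathcal O(\delta^3)$, uniformly over all sequences, where

$$
\mathcal Q=\operatorname{avg}\big[\tau F(1+2\rho)\chi_t+\nu x_t^2+\alpha x_t\bar x_t+\beta\bar x_t^2\big] \tag{7}
$$

and

$$
\begin{aligned}
\alpha&=\tau\big[F-1+s^2(2\rho-F+1)\big],\\
\beta&=\tau\big[h+2s^2\big(\rho_2F-h(1+2\rho)\big)\big],\\
\nu&=\tau s^2\big[\rho F-(F-1)(1+2\rho)\big].
\end{aligned}
$$

Suppose that

$$
\beta<0,\qquad1+2\rho\ne0,\qquad\kappa:=-\frac{\alpha}{2\beta}=\frac cm . \tag{8}
$$

Expanding the window means gives

$$
\operatorname{avg}\big[\alpha x_t\bar x_t+\beta\bar x_t^2\big]=\frac\beta m\operatorname{avg}x_t^2+\frac{2\beta}{m^2}\operatorname{avg}\sum_{j=1}^mJ(j)x_tx_{t-j}.
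$$

We choose

$$
\chi(x,\psi)=\frac{2\beta m^{-2}\psi-(\nu+\beta/m)x^2}{\tau F(1+2\rho)},
$$

which is $\mathcal O(1)$. Then $\mathcal Q$ equals $2\beta/m^2$ times the energy (3). This is the formula of the lemma, with

$$
g_1=\frac{\tau F\sqrt{\lambda/m}}{2\|\vartheta\|},\qquad\mu=\frac{|\beta|\sqrt\lambda}{\|\vartheta\|}.
$$

**Choice of parameters.** It remains to arrange (8). We find a compact segment of parameters on which $\beta<0$ and $1+2\rho\neq0$, and on which the values of $\kappa$ cover an open interval $I$ with closure in $(0,0.54)$. For $\gamma<1$ we also arrange that $\nu>0$ on the segment. Any prescribed value in $I$ can then be approximated by bisection.

The condition $1+2\rho\ne0$ holds for all large $\lambda$. As $\lambda\to\infty$, uniformly for bounded $s$,

$$
\begin{aligned}
\gamma<0:&\quad\tau(\alpha,\beta,\nu)\to(\zeta-1,\ 1-2\zeta,\ \zeta),\qquad\text{where }\zeta=(1+2\gamma)s^2;\\
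\gamma>0:&\quad\frac\tau F(\alpha,\beta,\nu)\to\Big(1-s^2,\ (\gamma-1)\big(1-2(\gamma+1)s^2\big),\ -(\gamma+1)s^2\Big).
\end{aligned}
$$

*Case $-1/2<\gamma<0$.* Take $\tau=1$, fix a large $\lambda$, and vary $s$ in a small interval around the point where $\zeta=1$. There $\beta<0$ and $\nu>0$, while $\alpha$ changes sign. Hence $\kappa$ takes all sufficiently small positive values.

*Case $\gamma>0$, $\gamma\ne1$.* Take $\tau=\operatorname{sign}(\gamma-1)$, fix a large $\lambda$, and vary $s$ in a small interval around $1$. Again $\beta<0$ and $\alpha$ changes sign. If $\gamma<1$, then $\nu>0$.

*Case $\gamma\le-1/2$.* Take $\tau=-1$. For $s=0$ and large $\lambda$, we have $\beta<0$ and

$$
\kappa=\frac{1-F}{2(1-F+\rho F)} .
$$

This exceeds $1/2$ and tends to $1/2$. We can therefore choose large $\lambda_1<\lambda_2$ at which $\kappa$ takes different values in $(1/2,0.54)$. By continuity, for a small fixed $s>0$ this remains true, and $\beta<0$ on $[\lambda_1,\lambda_2]$. We vary $\lambda$ in this interval.

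The bracket in $\nu$ is negative for large $\lambda$. Indeed, it tends to $1+2\gamma$ if $\gamma<-1/2$, and it equals $\rho F+(1-F)F^2$ if $\gamma=-1/2$. Hence $\nu>0$. This proves Lemma 4.

**Convex hulls.** Let $\gamma<1$. Points of the convex hull of the actions have the same form, with $(x,\chi)$ replaced by convex combinations. The expansion (7) therefore still holds.

Regard a periodic sequence as having period $N>2m$. As a function of one pair $(x_t,\chi_t)$, the quantity $N\mathcal Q$ is an affine function plus $(\nu+\beta/m)x_t^2$. It is convex for large $m$. We may thus replace the actions, one at a time, by points of $\mathcal A$ without decreasing $\mathcal Q$. The optimal gain over the hull obeys the same formula as that over $\mathcal A$, which proves Remark 1. ∎

### A.6 Proof of Proposition 2

Let $1/\varepsilon$ be an integer. Compute greedily an $\varepsilon$-net of $\mathcal A$. Its size is at most some integer $k=\Theta(\varepsilon^{-d})$. Put $m_1=k\varepsilon^{-3}$.

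We construct, independently of $\theta^*$, a list of $\exp(\varepsilon^{-\mathcal O(1)})$ cycles of length $\mathcal O(m/\varepsilon)$, one of which has gain at least $g-\mathcal O(R\varepsilon^{c_1})$ for a constant $c_1>0$. As in the cyclic approximation of [7], for every $N$ some $N$-periodic sequence has gain at least $g-2mR/N$. It is obtained by repeating the best $N$ consecutive rounds of an optimal cycle.

*Case $m<m_1$.* The reward is $\varepsilon^{-\mathcal O(1)}$-Lipschitz in the actions. It suffices to list all cycles of length $m/\varepsilon$ over a net of $\mathcal A$ with small enough mesh $\varepsilon^{\mathcal O(1)}$.

*Case $m\ge m_1$ and $\gamma<0$.* Let $V_t=I+\sum_{s=1}^ma_{t-s}a_{t-s}^\top$ and $\eta=\min(|\gamma|,1/2)$. Since $V_t\succeq I$ and $\|a_t\|\le1$, Jensen's inequality gives $|r_t|\le(a_t^\top V_t^{-1}a_t)^\eta$.

In a block of $m$ rounds, $V_t$ dominates the identity plus the Gram matrix of the earlier actions of the block. The elliptical potential lemma [1, Lemma 11] therefore bounds the sum of $a_t^\top V_t^{-1}a_t$ over the block by $2d\log(1+m)$. Every gain is then $\mathcal O((\log m/m)^\eta)$ in absolute value, so any single action suffices.

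*Case $m\ge m_1$ and $\gamma>0$.* Let $\ell=\lfloor\varepsilon^2m/k\rfloor$. Take a cycle of gain $g-\mathcal O(R\varepsilon)$ consisting of $\varepsilon^{-2}$ blocks, each of $k\ell/\varepsilon=\Theta(\varepsilon m)$ rounds. In each block, move the actions to the net, change at most $k\ell$ of them so that all multiplicities are divisible by $\ell$, and sort them. There are at most $k^{k\varepsilon^{-3}}$ cycles of the resulting form, and we list them all.

The block averages of $a_t$ and $a_ta_t^\top$ change by $\mathcal O(\varepsilon)$. Up to an error $\mathcal O(\varepsilon)$, the matrix $V_t/(m+1)$ is therefore constant within each block and the same for both cycles.

For positive semidefinite $X,Y$ and $0<\eta\le1$, we have $\|X^\eta-Y^\eta\|\le\|X-Y\|^\eta$ [4, Theorem X.1.1]. Take $\eta=\gamma/\lceil\gamma\rceil$. For matrices of norm at most one, this gives $\|X^\gamma-Y^\gamma\|\le\lceil\gamma\rceil\,\|X-Y\|^\eta$. Hence the gain changes by $\mathcal O(R\varepsilon^\eta)$.

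**The learner.** Choose $\varepsilon$ of order $(\log T)^{-c_2}$, with $c_2>0$ small enough that the list has at most $T^{1/4}$ cycles for large $T$. Play each cycle for $\lceil\sqrt T\rceil$ rounds, and then commit to the one with the best observed average.

Since $m\le T^{1/4}$, with probability at least $1-1/T$ every observed average is within $\tilde{\mathcal O}(RT^{-1/4})$ of the gain of its cycle. The regret is therefore

$$
\mathcal O(RT\varepsilon^{c_1})+\tilde{\mathcal O}(RT^{3/4})=\mathcal O\big(RT/(\log T)^{c_1c_2}\big).\qquad∎
$$
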